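# OPTIMAL ONLINE AUTOBIDDING IN FIRST-PRICE AUCTIONS FROM AGGREGATE REPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much feedback a value-maximizing autobidder needs in $T$ first-price auctions with an expected return-on-investment (ROI) constraint. Values and competing bids are i.i.d. and mutually independent, with arbitrary unknown distributions on $[0,1]$. When every outcome is revealed, the optimal rate is known to be $\widetilde\Theta(T^{2/3})$. Our bidder receives only one report per block of $B$ auctions. If the report counts the wins in $L$ groups of auctions chosen by the bidder, the minimax rate for the larger of expected regret and expected ROI violation is

$$\widetilde\Theta\Big(B+T^{2/3}+\min\big\{(B/L)^{1/3}T^{2/3},\ L^{-1/5}T^{7/10}\big\}\Big).$$

The lower bound holds for every adaptively chosen $O(L\log T)$-bit summary of a block's outcomes. A bidder that sees only its bill for each block, to a suitable precision of $O(\log T)$ bits, attains the rate for $L=1$. This rate is $\widetilde\Theta(T^{7/10})$ throughout $T^{1/10}\le B\le T^{7/10}$. The total number of wins is a strictly weaker report: its minimax rate is $\widetilde\Theta(T^{5/7})$ for $T^{1/7}\le B\le T^{4/7}$.

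## 1 INTRODUCTION

An autobidder turns predicted values into bids, aiming to collect as much value as its ROI target allows. In a first-price auction it must learn the competition, so its performance depends on what the platform discloses. Deng et al. (2025) obtain $\widetilde O(\sqrt T)$ regret when the competing bid is revealed, and $\widetilde O(T^{3/4})$ when only wins and losses are revealed. Anonymous (2026) shows that the right rate in the second case is $\widetilde\Theta(T^{2/3})$.

Both models trace every outcome back to its bid. The UCB-DMD algorithm of Anonymous (2026) relies on this to keep a confidence bound for each bid. Many buyers instead see a periodic report, such as an invoice or impression counts for a few line items. The obvious responses are costly. A buyer that tailors its bids to its values cannot tell which bids won. A buyer that uses one bid for a whole block gets a clean measurement, but can lose a constant amount per auction. We ask what the best achievable performance is, and what the report should contain.

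Our starting point is that sharing a bid among similar auctions has only a second-order cost. Suppose the auctions in a group all use the bid intended for one random member. The expected payment does not change, and the expected value falls only by a covariance. Pooling a fraction $w$ of a block in this way yields about $wB$ observations of one bid at a cost of about $w^3B$. This tradeoff produces the exponent $7/10$, and we prove that no encoding of the outcomes improves on it.

Our contributions are the following.

- **An algorithm for aggregate reports.** With $L$ counts per block, Pool-and-Bisect attains the rate in the abstract for every $B$ and $L$, with no continuity or surplus assumption (Theorem 1). With enough attainable surplus, it meets the ROI constraint in expectation (Corollary 1). A precise bill can replace one count (Proposition 1), so $T^{3/10}$ bills suffice for the rate $\widetilde O(T^{7/10})$.
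- **A matching lower bound for all encodings.** Up to logarithms, no summary of a block's outcomes beats counts of the same bit length (Theorem 3). For $B\le T^{2/3}$, retaining the rate $\widetilde O(T^{2/3})$ takes $\widetilde\Theta(\min\{B,T^{1/6}\})$ counts per report.
- **The rate for total wins.** If only the total number of wins is reported and $T^{1/7}\le B\le T^{4/7}$, the minimax rate is $\widetilde\Theta(T^{5/7})$ (Theorems 2 and 4).

## 2 RELATED WORK

**Online bidding in repeated auctions.** Kleinberg & Leighton (2003) establish the $T^{2/3}$ barrier for posted prices, and Balseiro et al. (2019) attain this rate for utility-maximizing first-price bidders. ROI constraints are studied by Feng et al. (2023) in truthful auctions, and by Aggarwal et al. (2025), Deng et al. (2025) and Anonymous (2026) in first-price auctions. We take the benchmark and the idea of optimistic virtual prices from the last two papers, and the surplus target from the last. The case $B=1$ of our bounds recovers the rate of Anonymous (2026), with worse logarithmic factors.

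**Batched and aggregated feedback.** Batched bandits (Perchet et al., 2016) delay observations without compressing them. The model closest to ours is that of Lau et al. (2026), in which a linear bandit learner receives one bit per batch. They show that one bit can preserve nearly the unrestricted regret, even for large batches. In our problem changing values call for many bids within a block, and compression changes the exponent. Heymann & Sakhi (2026) study aggregated feedback in second-price auctions with history-dependent values. The preprint arXiv:2612.46923 studies the number of trials needed when feedback is summed across platforms.

**Estimation under information constraints.** Our lower bound hides favorable bids at random locations, in the spirit of Shamir (2014). It uses a subgaussian information-contraction argument as in Acharya et al. (2020), and a symmetry bound in the style of Dembo et al. (2001). The new difficulty is that the learner decides how many samples each coordinate receives, and pays in regret for concentrating them. Our algorithms borrow optimistic bisection (Munos, 2011), random selection of observations (Cesa-Bianchi et al., 2005), and orthogonal weighing designs (Hotelling, 1944).

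## 3 PRELIMINARIES

In round $t\le T$, the bidder sees a value $v_t\sim F$ and bids $b_t\in[0,1]$. Its allocation is $x_t=\mathbf 1\{b_t\ge d_t\}$, where $d_t\sim G$, and it pays $b_tx_t$. All draws are independent, and $F,G$ are unknown distribution functions on $[0,1]$. We assume $T\ge3$. Logarithms are natural unless marked otherwise.

The benchmark knows $G$ and all the values, and may randomize. Its reward $\mathrm{OPT}$ is the supremum of $\mathbb E\sum_t v_tG(b_t)$ subject to $\mathbb E\sum_t(v_t-b_t)G(b_t)\ge0$, with the values held fixed. For an online algorithm, define

$$\mathrm{Regret}=\mathbb E\Big[\mathrm{OPT}-\sum_t v_tG(b_t)\Big],\qquad \Delta=\mathbb E\sum_t(b_t-v_t)G(b_t).$$

The *minimax rate* is the infimum over algorithms of $\sup_{G,F}\max\{\mathrm{Regret},\Delta\}$. The attainable surplus per round is $\sigma=\mathbb E_{v\sim F}\sup_{b\le v}(v-b)G(b)$.

**Reports.** Rounds are divided into blocks of known length $B\le T$, and the last block may be shorter. The bidder knows its own values and bids. Its only information about outcomes is a report after each full block. We consider four kinds.

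- *$L$ counts.* When it bids, the bidder may attach one of $L\ge1$ tags to the auction. The report gives the number of wins for each tag.
- *Bill.* The report is the block's total payment, rounded down to a multiple of $2^{-4k}$, where $T<2^k\le2T$.
- *Total wins.* The report is the number of auctions won in the block.
- *$\ell$ bits.* The report is any possibly randomized function of the block's allocations that takes at most $2^\ell$ values. The bidder chooses the function using everything it knows at the end of the block.

The first three are special cases of the fourth, with $\ell=O(L\log T)$ or $\ell=O(\log T)$. Write

$$\Phi(T,B,L)=B+T^{2/3}+\min\big\{(B/L)^{1/3}T^{2/3},\ L^{-1/5}T^{7/10}\big\}.$$

## 4 STRUCTURE OF OPTIMISTIC BIDDING RULES

Fix $\varepsilon=2^{-J}$. A *cell* is a dyadic interval $C=[C^-,C^+]\subseteq[0,1]$ of length $|C|\ge\varepsilon$, with midpoint $C^\circ$. It is *divisible* if $|C|>\varepsilon$. A *table* partitions $[0,1]$ into cells, which may share endpoints, and assigns them numbers $U_C\in[0,1]$ that are nondecreasing from left to right. It is *valid* if $U_C\ge G(C^+)$ for every cell.

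A *rule* $\pi$ maps a value $v$ and an independent uniform $u\in[0,1]$ to a cell $C=\pi(v,u)$ of the table. Its virtual value, payment and surplus are

$$\mathrm{Val}_F(\pi)=\mathbb E[vU_C],\qquad \mathrm{Pay}_F(\pi)=\mathbb E[C^-U_C],\qquad \mathrm{Sur}_F=\mathrm{Val}_F-\mathrm{Pay}_F.$$

The rule is *monotone* if its cell moves weakly rightward as $(v,u)$ increases lexicographically.

**Lemma 1.** *Fix a table and value distributions $F',F''$.*

*(a) Every rule can be replaced by a monotone rule with the same $\mathrm{Pay}_{F'}$ and no smaller $\mathrm{Val}_{F'}$.*

*(b) For a monotone rule, replacing $F'$ by $F''$ changes each of $\mathrm{Val}$ and $\mathrm{Pay}$ by at most $\|F'-F''\|_\infty$.*

*(c) If the table is valid, then for every joint law of $(v,b)$ with $v\sim F'$, some rule has $\mathrm{Val}_{F'}\ge\mathbb E[vG(b)]$ and $\mathrm{Sur}_{F'}\ge\mathbb E[(v-b)G(b)]$.*

Let $F_t$ be the empirical distribution of the first $t$ values, and let $\eta_t=\sqrt{2\log T/t}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(\|F_t-F\|_\infty>\eta)\le2e^{-2t\eta^2}$. Hence the event

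$$\mathcal D=\{\|F_t-F\|_\infty\le\eta_t\text{ for all }1\le t\le T\}$$

has probability at least $1-2T^{-3}$.

Given a table and a target $\tau\ge0$, the procedure $\mathrm{Plan}(t,\tau)$ solves the finite linear program

$$\max_\pi\ \mathrm{Val}_{F_t}(\pi)\quad\text{subject to}\quad \mathrm{Sur}_{F_t}(\pi)\ge\tau-4\eta_t,$$

and makes the solution monotone using Lemma 1(a). If $t=0$ or the program is infeasible, it returns the rule that always picks the leftmost cell. Below, $\tau/\sigma$ means $0$ when $\tau=0$.

**Lemma 2.** *Suppose that $\mathcal D$ holds, the table is valid, $t\ge1$ and $0\le\tau\le\sigma$. Then $\pi=\mathrm{Plan}(t,\tau)$ satisfies*

$$\mathrm{Val}_F(\pi)\ge \mathrm{OPT}/T-3\eta_t-\tau/\sigma,\qquad \mathrm{Sur}_F(\pi)\ge\tau-6\eta_t.$$

For an integer $m\ge1$ and a monotone rule $\pi$, the *key* of $(v,u)$ is

$$g(v,u)=\lfloor mv\rfloor+\lfloor mU_{\pi(v,u)}\rfloor\in\{0,\dots,2m\}.$$

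Auctions with equal keys can share a bid at little cost.

**Lemma 3.** *Under any value distribution, let $(v,u)$ and $(v',u')$ be independent draws conditioned on a given key. Using the cell $\pi(v',u')$ in place of $\pi(v,u)$ for value $v$ preserves the expected virtual payment. It lowers the expected virtual value by at most $1/(4m^2)$.*

Appendix A proves the three lemmas.

## 5 ALGORITHM FOR COUNTS AND BILLS

### 5.1 THE POOL-AND-BISECT ALGORITHM

Set

$$m=\min\{B,\lceil L^{2/5}T^{1/10}\rceil\},\qquad h=\lceil B/m\rceil,\qquad \rho=\min\{1,L/(4m)\}.$$

Let $\varepsilon=2^{-J}$ be the least power of two that is at least $\min\{1,(\log^2T/(\rho T))^{1/3}\}$, and let $s=\lceil2\varepsilon^{-2}\log T\rceil$.

Within a block, auctions with equal keys are collected into *packets* of at most $h$ auctions. At most $m$ packets are full, and each key has at most one other packet. There are therefore at most $4m$ packets.

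**Algorithm 1** Pool-and-Bisect, with target $\tau$

Start with the single cell $[0,1]$ and $U_{[0,1]}=1$. In each block, with $t$ rounds already completed:

1. Compute $\pi=\mathrm{Plan}(t,\tau)$. Choose a uniformly random set of $\min\{L,4m\}$ indices from $\{1,\dots,4m\}$, and give each its own tag.
2. For each arriving value $v$, draw $u$. The *proposed* cell is $\pi(v,u)$. Put the auction in this block's unfilled packet with key $g(v,u)$. If there is none, open a packet with the next unused index.
3. If the packet's index was chosen, attach its tag and *use* the cell proposed for the packet's first auction. Otherwise use the auction's own proposed cell.
4. When using $C$, bid $C^\circ$ if $C$ is divisible, and $C^+$ otherwise.
5. After the report, halve every divisible cell $C$ that has been used in at least $s$ tagged auctions so far. If $\widehat q$ is their win rate, the left half receives $\min\{U_C,\widehat q+\varepsilon\}$ and the right half keeps $U_C$. Then replace each entry of the table by the minimum of itself and all entries to its right.

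All auctions carrying one tag in a block use the same cell, so the reports determine $\widehat q$.

### 5.2 REGRET AND ROI GUARANTEES

Define

$$X=B+17\sqrt{T\log T}+3\varepsilon T+2J\Big(\frac s\rho+8B\Big)+\mathbf 1\{m<B\}\frac{\rho T}{4m^2}+6.$$

**Theorem 1.** *With $L$ counts per block, for every $G,F$ and $0\le\tau\le\sigma$, Algorithm 1 satisfies*

$$\mathrm{Regret}\le X+\tau T/\sigma,\qquad \Delta\le X-\tau T.$$

*Moreover, $X=O(\Phi(T,B,L)\log T)$. In particular, $\tau=0$ gives this bound for both quantities on every instance.*

*Proof sketch.* In expectation, a fraction $\rho$ of the uses of a cell are tagged. A divisible cell is therefore used at most $s/\rho+8B$ times in expectation. Each use costs at most its length plus the increase of $G$ across it, in addition to $O(\varepsilon)$. The lengths and increases sum to at most two at each depth. Pooling adds $\rho T/(4m^2)$. The leading terms are $(m/L)^{1/3}T^{2/3}$ and $LT/m^3$, and the choice of $m$ balances them. See Appendix B.1.

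**Corollary 1.** *If $\sigma\ge X/T$, then Algorithm 1 with $\tau=X/T$ has $\Delta\le0$ and $\mathrm{Regret}\le2X/\sigma$.*

This follows by substitution, and the algorithm does not need to know $\sigma$. For fixed $\sigma>0$ and $B=o(T/\log T)$, the condition holds for all large $T$.

**Proposition 1.** *With only the bill reported, some algorithm has $\max\{\mathrm{Regret},\Delta\}=O(\Phi(T,B,1)\log T)$ for every $G,F$.*

*Proof sketch.* Add a tiny increment to tagged bids, so that the last digits of the bill count the tagged wins. A random shift of all bids makes it unlikely that the increment changes any outcome, even if $G$ has atoms. See Appendix B.2.

## 6 ALGORITHM FOR TOTAL WINS

Without tags, each measurement carries the noise of the whole block. We therefore pool every key at once and separate the measurements by orthogonal sign patterns. Rare keys are measured less accurately, so the algorithm keeps a separate partition for each frequency level.

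Let $m=\lceil T^{1/7}\rceil$, $J=\lceil2\log_2m\rceil$ and $R=T^{5/7}$. Let $M$ be the least power of two with $M\ge2m+2$. Take an $M\times M$ sign matrix $H$ with orthogonal columns, the first of which is all ones. A *stage* consists of $M$ blocks, or $n=MB$ rounds. For each level $i=0,\dots,\lceil\log_2T\rceil$, set

$$k_i=\lceil2^iR/n\rceil,\qquad w_i=23\sqrt{2^i\log T/R}.$$

Level $i$ has a partition $\mathcal P_i$ into cells, initially $\{[0,1]\}$. It also has an estimate $\widehat G_i$ at each right endpoint, with $\widehat G_i(1)=1$.

**Algorithm 2** Pool-and-Bisect with sign patterns

Bid zero in the first stage. In each later stage, with $t$ rounds already completed:

1. Form the table of all cells of length $\varepsilon=2^{-J}$. Let $U_C$ be the minimum of $\widehat G_i(r)+Jw_i$ over all levels $i$ and right endpoints $r\ge C^+$ of $\mathcal P_i$, clipped to $[0,1]$. Compute $\pi=\mathrm{Plan}(t,0)$.
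2. Let $\widehat p_g$ be the probability of key $g$ under $F_t$. Call $g$ *light* if $\widehat p_g<4\eta_t$. Each auction draws its own $u$, and bids zero if its key is light.
3. For every other key, define $i(g)$ by $2^{-i(g)}\le\widehat p_g<2^{1-i(g)}$. Draw one cell $C_g$ from the law of $\pi(v,u)$ under $F_t$, conditioned on key $g$. Let $E_g\in\mathcal P_{i(g)}$ be the cell containing $C_g$.
4. If $E_g$ is not divisible, auctions with key $g$ bid $E_g^+$. Otherwise assign $g$ to the *experiment* $(i(g),E_g)$.
5. Give distinct experiments distinct columns of $H$ other than the first. In block $j$, auctions in experiment $(i,E)$ with column $c$ bid $E^+$ if $H_{jc}=1$, and $E^\circ$ otherwise.
6. Let $Y_1,\dots,Y_M$ be the reports. Each experiment keeps three running totals. Add $2\sum_jH_{jc}Y_j$ to $A$, its number of auctions in this stage to $N$, and its number of assigned keys to $k$.
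7. If an experiment $(i,E)$ has $k\ge k_i$, let $\widehat D$ be $A/N$ clipped to $[0,1]$, or zero if $N=0$. Set $\widehat G_i(E^\circ)=\widehat G_i(E^+)-\widehat D$, and halve $E$ in $\mathcal P_i$.

**Theorem 2.** *With only total wins reported and $B\le T^{4/7}$, Algorithm 2 has $\max\{\mathrm{Regret},\Delta\}=O(T^{5/7}\log^2T)$ for every $G,F$.*

*Proof sketch.* Orthogonality isolates $G(E^+)-G(E^\circ)$ for each experiment. Each experiment involves $O(R)$ auctions, and their costs telescope as before. By Cauchy–Schwarz, the estimation error averaged over keys is $\widetilde O(\sqrt{m/R})$. Pooling now costs $T/m^2$, because it affects every auction. See Appendix C.

## 7 LOWER BOUNDS

In this section, $c>0$ and $T_0$ are absolute constants, and algorithms may be randomized.

**Theorem 3.** *Let $T\ge T_0$, $1\le B\le T$ and $\ell\ge1$. For every algorithm with $\ell$-bit reports, some instance with $\sigma\ge1/64$ has*

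$$\mathrm{Regret}+\Delta\ge c\,\Phi(T,B,\ell)/\log T.$$

**Theorem 4.** *Let $T\ge T_0$ and $T^{1/7}\le B\le T^{4/7}$. For every algorithm that sees only total wins, some instance with $\sigma\ge1/64$ has*

$$\mathrm{Regret}+\Delta\ge c\,T^{5/7}/\log T.$$

*Proof sketch.* Take uniform values and nearly uniform competing bids. Bidding $b$ at value $v$ then adds about $(b-v)^2$ to $\mathrm{Regret}+\Delta$. We perturb a random fraction of order $\sqrt\varepsilon$ of the bid intervals of length $\varepsilon$. The benchmark gains order $\varepsilon$ per round from them.

A learner with loss of order $\varepsilon T$ can make only $O(\varepsilon T/w^2)$ bids farther than $w$ from its value. Its other bids put at most about $Bw+1$ samples per block in each interval. An $\ell$-bit report conveys only about as much relative entropy as the samples of $\ell$ intervals. Optimizing $w$ gives Theorem 3. For total wins, an interval with $n_a$ samples contributes only $O(\varepsilon^2n_a^2/B)$, which gives Theorem 4. See Appendix D.

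Multiplying $L$ by $O(\log T)$ lowers $\Phi$ by a factor of at most $O(\log^{1/3}T)$. The minimax rate is thus $\widetilde\Theta(\Phi(T,B,L))$ for $L$ counts and $\widetilde\Theta(\Phi(T,B,1))$ for the bill. If an algorithm has $\Delta\le0$ on all instances with $\sigma\ge1/64$, the lower bounds apply to its regret alone.

## 8 CONCLUSION AND SCOPE

Aggregation has a polynomial cost, but the cost levels off. With one count or one bill per block, the rate grows from $T^{2/3}$ to $T^{7/10}$ as $B$ grows to $T^{1/10}$. It then stays there, up to logarithms, until $B=T^{7/10}$.

These results assume i.i.d. values independent of the competing bids, and blocks of fixed length. The lower bounds concern summaries of one block's allocations. They do not cover reports computed from the competing bids themselves, or from stored outcomes of earlier blocks. The algorithm for bills needs the stated precision. For total wins, we establish the rate only for $T^{1/7}\le B\le T^{4/7}$.

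# APPENDIX

## A OMITTED PROOFS OF SECTION 4

### A.1 PROOF OF LEMMA 1

(a) Let $\xi(v,u)=F'(v_-)+u(F'(v)-F'(v_-))$, where $F'(v_-)$ is the left limit. This function is lexicographically nondecreasing, and it is uniformly distributed when $v\sim F'$. Order the cells from left to right, and send $(v,u)$ to the $\xi(v,u)$-quantile of the original rule's cell distribution.

The new rule is monotone. It has the same cell distribution, and hence the same payment. It couples $v$ and $U_C$ comonotonically, which maximizes $\mathbb E[vU_C]$ for the given marginals.

(b) The functions $v\mapsto\mathbb E_u[vU_C]$ and $v\mapsto\mathbb E_u[C^-U_C]$ are nondecreasing with values in $[0,1]$. Any such function satisfies $f=\int_0^1\mathbf 1\{f>y\}\,dy$. Each set $\{f>y\}$ is a half-line, so its probabilities under $F'$ and $F''$ differ by at most $\|F'-F''\|_\infty$.

(c) Draw $b$ given $v$, and let $C$ be a cell containing $b$. Choose $C$ with probability $G(b)/U_C\le1$, read as zero if $U_C=0$. Otherwise choose the leftmost cell. The first option contributes value $vG(b)$ and surplus $(v-C^-)G(b)\ge(v-b)G(b)$. The second has virtual price zero, so its contributions are nonnegative. □

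### A.2 PROOF OF LEMMA 2

Take any feasible benchmark policy, with reward $Tr$. Its value and bid in a uniformly random round have a joint law with $v\sim F_T$. By Lemma 1(c) and (a), some monotone rule $\pi^*$ has $\mathrm{Val}_{F_T}\ge r$ and $\mathrm{Sur}_{F_T}\ge0$. Since $\|F_t-F_T\|_\infty\le2\eta_t$, part (b) gives

$$\mathrm{Val}_{F_t}(\pi^*)\ge r-2\eta_t,\qquad \mathrm{Sur}_{F_t}(\pi^*)\ge-4\eta_t.$$

If $b\in C$ and $b\le v$, then $(v-C^-)U_C\ge(v-b)G(b)$. The rule that maximizes $(v-C^-)U_C$ therefore has $\mathrm{Sur}_F\ge\sigma$. By parts (a) and (b), some rule has $\mathrm{Sur}_{F_t}\ge\sigma-2\eta_t$.

Use that rule with probability $\tau/\sigma$, and $\pi^*$ otherwise. This mixture is feasible for Plan, with objective at least $r-2\eta_t-\tau/\sigma$. Apply part (b) to the output of Plan, and let $r\uparrow\mathrm{OPT}/T$. □

### A.3 PROOF OF LEMMA 3

Both summands of the key are nondecreasing along one total order. Points with equal keys therefore agree in both summands. Given the key, each of $v$ and $U_{\pi(v,u)}$ lies in an interval of length $1/m$, and so has standard deviation at most $1/(2m)$.

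The two cells have the same law, so the expected payments agree. The loss in expected value is the conditional covariance of $v$ and $U_{\pi(v,u)}$, which is at most $1/(4m^2)$. □

## B OMITTED PROOFS OF SECTION 5

### B.1 PROOF OF THEOREM 1

*Step 1: the confidence event.* Give each divisible cell $C$ an independent sequence of i.i.d. Bernoulli variables with mean $G(C^\circ)$. Take the outcomes of its tagged auctions from this sequence, in order. This preserves the law of the process.

By Hoeffding's inequality, a given prefix of length at least $s$ has mean within $\varepsilon$ of $G(C^\circ)$, except with probability $2T^{-4}$. There are fewer than $2^J\le T$ divisible cells and at most $T$ relevant lengths. Let $\mathcal E$ be the event that all these bounds and $\mathcal D$ hold. Then $\Pr(\mathcal E^c)\le4T^{-2}$.

On $\mathcal E$, every table satisfies

$$G(C^+)\le U_C\le G(C^+)+2\varepsilon.\tag{1}$$

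This holds initially and is preserved by halving. Taking minima from the right preserves it because $G$ is nondecreasing.

*Step 2: uses of a cell.* Condition on the past at the start of a block and on the block's sequence of keys. This determines the packets. The pairs $(v_t,u_t)$ remain independent, each with the law conditioned on its key. The chosen indices are independent of these pairs, and each packet is chosen with probability $\rho$.

The cell used in an auction thus has the same conditional law whether or not the auction is tagged. Let $n_C$ and $n_C^{\rm tag}$ count all uses and tagged uses of $C$ over the horizon. It follows that $\mathbb En_C^{\rm tag}=\rho\,\mathbb En_C$.

A divisible cell has fewer than $s$ tagged uses before the last block in which it is used. A block has at most $4m\rho h\le8\rho B$ tagged auctions. Hence

$$\mathbb En_C\le s/\rho+8B\quad\text{for every divisible }C.\tag{2}$$

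*Step 3: virtual value and surplus.* Let $C_t$ be the cell used in round $t$, let $U_t$ be its table entry, and let $\pi_t$ be the current rule. Put $\Gamma=\mathbf 1\{m<B\}\rho T/(4m^2)$. An auction uses another auction's cell with probability at most $\rho$, and never does so if $m=B$. Lemma 3, under the conditioning of Step 2, gives

$$\mathbb E\sum_tv_tU_t\ge\mathbb E\sum_t\mathrm{Val}_F(\pi_t)-\Gamma,\qquad \mathbb E\sum_tC_t^-U_t=\mathbb E\sum_t\mathrm{Pay}_F(\pi_t).$$

We have $\sum_{1\le j<T/B}B\eta_{jB}\le2\sqrt{2T\log T}$. In the first block, both virtual value and virtual surplus are nonnegative. On $\mathcal E$, Lemma 2 therefore gives

$$\sum_t\mathrm{Val}_F(\pi_t)\ge\mathrm{OPT}-\frac{\tau T}\sigma-B-9\sqrt{T\log T},$$

$$\sum_t\mathrm{Sur}_F(\pi_t)\ge\tau T-B-17\sqrt{T\log T}.$$

*Step 4: the submitted bids.* Let $\chi_t$ indicate that $C_t$ is divisible. On $\mathcal E$, (1) implies

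$$v_tG(b_t)\ge v_tU_t-2\varepsilon-\chi_t\big(G(C_t^+)-G(C_t^-)\big),$$

$$b_tG(b_t)\le C_t^-U_t+\varepsilon+\chi_t|C_t|.$$

Divisible cells occur at $J$ depths. At each depth, the lengths sum to one and the increments of $G$ sum to at most one. By (2), each of the two terms involving $\chi_t$ has expected sum at most $J(s/\rho+8B)$.

Outside $\mathcal E$, the pathwise inequalities needed for either bound fail by a total of at most $4$ per round. This adds at most $16/T\le6$. Combining Steps 3 and 4 proves both inequalities of the theorem.

*Step 5: the rate.* The choice of $\varepsilon$ gives $J=O(\log T)$ and

$$\varepsilon T+Js/\rho=O\big(\rho^{-1/3}(T\log T)^{2/3}\big).$$

Also, $1/\rho\le1+4m/L$ and $m\le\min\{B,2L^{2/5}T^{1/10}\}$. If $m<B$, then $\Gamma\le LT/m^3\le L^{-1/5}T^{7/10}$. Thus $X=O(\Phi(T,B,L)\log T)$. □

### B.2 PROOF OF PROPOSITION 1

Run Algorithm 1 with $L=1$ and $\tau=0$. Omit tags on indivisible cells, whose counts are never used. All bids are multiples of $\varepsilon$, and hence of $2^{-k}$. Tagged bids are at most $1-\varepsilon$.

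Draw $\omega$ once, uniformly from the $2^{2k}$ multiples of $2^{-3k}$ in $[0,2^{-k})$. When Algorithm 1 asks for bid $b$, submit

$$\min\{1,b+\omega\}+2^{-4k}\mathbf 1\{\text{tagged}\}.$$

This bid lies in $[0,1]$, and rounding leaves the bill unchanged. Since $B<2^k$, the bill modulo $2^{-3k}$ equals $2^{-4k}$ times the number of tagged wins. Pass this number to Algorithm 1.

Compare this process with a run of Algorithm 1 against the competing bids $(d_t-\omega)_+$. The runs have identical outcomes unless some $d_t$ lies in an interval $(y+\omega,\,y+\omega+2^{-4k}]$, with $y$ a multiple of $2^{-k}$. For each $d_t$, at most one choice of $\omega$ has this property. The runs therefore differ with probability at most $T2^{-2k}\le1/T$. When they agree, their total payments differ by at most $T2^{-k}\le1$.

The shifted competing bids have a distribution function $G_\omega\ge G$, and their benchmark is at least the original one. To see this, keep each benchmark bid $b$ with probability $G(b)/G_\omega(b)$, read as zero if $G_\omega(b)=0$, and bid zero otherwise. Under $G_\omega$, this gives the original payment and at least the original reward.

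Applying Theorem 1 for each $\omega$ gives $\max\{\mathrm{Regret},\Delta\}\le X+O(1)$. □

## C OMITTED PROOFS OF SECTION 6

We prove Theorem 2. Since $M\le8m$ and $B\le T^{4/7}$, we have $n\le16R$. The first stage and any incomplete last stage cost $O(R)$, so we consider only the other stages.

*Step 1: frequencies of keys.* Let $p_g$ be the probability of key $g$ under $F$. The key is nondecreasing in $(v,u)$. Apply the proof of Lemma 1(b) to the events that it is at least $g$ and at least $g+1$. On $\mathcal D$, this gives $|p_g-\widehat p_g|\le2\eta_t$. Light keys thus have $p_g\le6\eta_t$, and the other keys satisfy

$$2^{-i(g)-1}\le p_g\le3\cdot2^{-i(g)}.\tag{3}$$

*Step 2: accuracy.* Fix a possible experiment $(i,E)$, and let $D=G(E^+)-G(E^\circ)$. Let $S$ be the sum of $np_g$ over all assignments of a key to this experiment, across stages.

Condition on the start of a stage, including the draws $C_g$. The stage's rounds are then independent. Let $p_c$ be the total probability of the keys using column $c$, and let $D_c$ be the corresponding increment of $G$. Then

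$$\mathbb EY_j=\text{const}+\frac B2\sum_cH_{jc}\,p_cD_c,$$

where the constant does not depend on $j$. By orthogonality, the increments of $A$ and $N$ for column $c$ have means $np_cD_c$ and $np_c$. Hence $A-DS$ and $N-S$ are martingales across stages.

The experiment runs in at most $k_i$ stages, and each round contributes a variable with range at most $2$. By the Azuma–Hoeffding inequality, except with probability $4T^{-4}$, the final totals satisfy

$$|A-DS|\le z,\qquad |N-S|\le z,\qquad z=\sqrt{8k_in\log T}.$$

Let $\mathcal E$ be the event that $\mathcal D$ holds and that these bounds hold for all $O(2^J\log T)$ possible experiments. Then $\Pr(\mathcal E^c)=O(T^{-2})$.

On $\mathcal E$, (3) shows that a completed experiment has $S\ge k_in2^{-i-1}$. Since $k_in\ge2^iR$, we get $4z/S\le w_i$. If $z\le S/2$, then $|A/N-D|\le2z/N\le4z/S$. Otherwise $w_i\ge1$. In both cases $|\widehat D-D|\le w_i$.

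Each endpoint estimate accumulates at most $J$ such errors, so $|\widehat G_i(r)-G(r)|\le Jw_i$. Every table is therefore valid, and

$$G(C_g^+)\le U_{C_g}\le G(E_g^+)+2Jw_{i(g)}.\tag{4}$$

*Step 3: virtual value and surplus.* Let $\pi'$ equal $C_g$ on each non-light key $g$, and equal $\pi$ on light keys. It is monotone, because $C_g$ is a cell that $\pi$ uses at key $g$. Apply Lemma 3 under $F_t$. Averaged over the draws $C_g$, the rule $\pi'$ has the same $\mathrm{Pay}_{F_t}$ as $\pi$ and loses at most $1/(4m^2)$ in $\mathrm{Val}_{F_t}$.

Now apply Lemmas 1(b) and 2 on $\mathcal E$, and sum over stages. The expected total virtual value of the rules $\pi'$ is at least $\mathbb E\,\mathrm{OPT}-\Gamma'$, and their expected total virtual surplus is at least $-\Gamma'$, where

$$\Gamma'=O\big(R+T/m^2+\sqrt{T\log T}\big)=O(T^{5/7}).$$

*Step 4: the submitted bids.* Work on $\mathcal E$, and put $\mathrm{osc}(E)=|E|+G(E^+)-G(E^-)$. For a non-light key $g$, both the bid $b$ and the cell $C_g$ lie in $E_g$. By (4), each of $vG(b)$ and $bG(b)$ differs from its virtual counterpart by at most

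$$\varepsilon+2Jw_{i(g)}+\mathrm{osc}(E_g)\mathbf 1\{E_g\text{ divisible}\}.$$

For a light key, each difference is at most one. We weight these bounds by $np_g$ and sum over keys and stages.

- The terms $\varepsilon$ contribute at most $T/m^2$.
- Light keys contribute $O(m\sqrt{T\log T})$.
- By (3), $p_gw_{i(g)}=O(\sqrt{p_g\log T/R})$. Since $\sum_g\sqrt{p_g}\le\sqrt{2m+1}$, the terms $2Jw_{i(g)}$ contribute $O(JT\sqrt{m\log T/R})$.
- Before its last stage, an experiment has at most $k_i-1<2^iR/n$ assignments. By (3), its total weight is $S\le3R+n$. At each level, $\mathrm{osc}$ sums to at most $2J$ over divisible cells. These terms contribute $O(JR\log T)$.

Each contribution is $O(T^{5/7}\log^2T)$, and $\mathcal E^c$ adds $O(1)$. Together with Step 3, this proves the theorem. □

## D OMITTED PROOFS OF SECTION 7

### D.1 THE HARD INSTANCES

Let $K$ be an integer, and set $\varepsilon=1/(4K)$ and $p=\sqrt\varepsilon/4$. Values are uniform on $[1/4,1/2]$. For the $K$ points $a=1/4+i\varepsilon$ with $0\le i<K$, let $I_a=[a,a+\varepsilon)$. Draw independent bits $\theta_a\sim\mathrm{Bernoulli}(p)$, and define the distribution function

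$$G_\theta(b)=\begin{cases}a+\varepsilon,&b\in I_a\text{ and }\theta_a=1,\\ b,&\text{otherwise.}\end{cases}$$

Call $I_a$ *marked* if $\theta_a=1$. Bidding $v/2$ earns expected surplus at least $1/64$ at every value, so $\sigma\ge1/64$.

Let $P_\theta$ be the joint law of the learner's random seed, values and reports. Let $\theta^a$ be $\theta$ with coordinate $a$ set to one. Define

$$\mathcal Q=\mathbb E\sum_t(b_t-v_t)^2,\qquad \mathcal I=\frac1K\sum_a\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^a}),$$

where the expectations include the draw of $\theta$.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Suppose $\varepsilon\le10^{-4}$ and $\varepsilon T\ge C_0$. If $\mathcal Q>\varepsilon T$ or $\mathcal I\le10^{-5}$, then some $\theta$ has $\mathrm{Regret}+\Delta\ge\varepsilon T/200$.*

*Proof. Step 1: the benchmark.* Put $r=\sqrt\varepsilon/2$. Call $a$ *isolated* if $\theta_a=1$, the window $[a-r,a+r]$ lies in $[1/4,1/2]$, and $\theta_{a'}=0$ for every other $a'$ within distance $2r$. At least $K/2$ points satisfy the condition on the window. Each has at most $2/\sqrt\varepsilon$ such neighbors, so it is isolated with probability at least $p/2$. The windows of isolated points are disjoint.

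Consider the policy that bids $a$ on the window of each isolated $a$, and bids $v$ elsewhere. By symmetry of the windows, its expected surplus is zero for every $\theta$. A window has probability $4\sqrt\varepsilon$. On it, the mean of $vG_\theta(a)-v^2$ is $a\varepsilon-r^2/3\ge\varepsilon/6$. Elsewhere the reward is at least $v^2$. Averaged over $\theta$, the reward per round is at least

$$\mathbb Ev^2+\frac K2\cdot\frac p2\cdot4\sqrt\varepsilon\cdot\frac\varepsilon6=\mathbb Ev^2+\frac\varepsilon{96}.$$

The benchmark must be feasible on each value sequence. Let $Z$ be the negative part of this policy's total expected surplus given the values. The summands are independent, centered and bounded by $r$, so $\mathbb EZ\le\sqrt{\varepsilon T}$. With probability $Z/(Z+T/64)$, switch to bidding $v_t/2$ throughout. This restores feasibility and loses at most $64Z$. For large enough $C_0$, we conclude that $\mathbb E\,\mathrm{OPT}\ge T(\mathbb Ev^2+\varepsilon/100)$.

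*Step 2: the learner.* On every instance,

$$\mathrm{Regret}+\Delta=\mathbb E\Big[\mathrm{OPT}-\sum_t(2v_t-b_t)G(b_t)\Big].\tag{5}$$

Moreover, $(2v-b)G_\theta(b)\le v^2-(b-v)^2+\varepsilon\mathbf 1\{b\text{ is in a marked interval}\}$. The average of (5) over $\theta$ is therefore at least

$$\frac{\varepsilon T}{100}+\mathbb E\sum_t\Big[(b_t-v_t)^2-\varepsilon\mathbf 1\{b_t\text{ is in a marked interval}\}\Big].\tag{6}$$

This proves the claim when $\mathcal Q>\varepsilon T$.

*Step 3: change of measure.* Suppose $\mathcal I\le10^{-5}$, and let $E_{t,a}=\{b_t\in I_a,\ |b_t-v_t|\le\sqrt\varepsilon\}$. A summand in (6) is at least $-\varepsilon$, and it is negative only if $E_{t,a}$ occurs for a marked interval. The vector $\theta^a$ has the law of $\theta$ conditioned on $\theta_a=1$. That event therefore has probability

$$p\sum_a\mathbb E\,P_{\theta^a}(E_{t,a}).$$

The event $E_{t,a}$ requires $v_t$ to lie in a fixed interval of probability at most $12\sqrt\varepsilon$. Under both laws, $v_t$ is independent of the earlier history. Conditioning on $v_t$ gives

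$$P_{\theta^a}(E_{t,a})\le P_\theta(E_{t,a})+12\sqrt\varepsilon\,\mathrm{TV}(P_\theta,P_{\theta^a}).$$

For fixed $t$ the events $E_{t,a}$ are disjoint, and $12p\sqrt\varepsilon K=3/4$. By Pinsker's and Jensen's inequalities, a summand is negative with probability at most $p+\sqrt{\mathcal I/2}\le1/200$. Hence (6) is at least $\varepsilon T/200$. □

### D.2 THE INFORMATION IN ONE REPORT

A centered variable $f$ has *variance proxy* $\nu$ if $\mathbb Ee^{\lambda f}\le e^{\lambda^2\nu/2}$ for all real $\lambda$. For Bernoulli means $q,q'\in[1/4,3/4]$, we use

$$\mathrm{kl}(q\|q')\le\frac{(q-q')^2}{q'(1-q')}\le6(q-q')^2.\tag{7}$$

**Lemma 5.** *Let $P,Q$ be product Bernoulli laws that differ only on a set $A$ of coordinates. On $A$, suppose the means under $P$ lie in $[1/4,1/2]$, and $Q$ raises each by at most $\gamma\le1/4$. Assume $|A|\gamma^2\le1/(256\log T)$.*

*Then there is a function $f$ of the coordinates in $A$, centered and with variance proxy $120|A|\gamma^2$ under $P$, with the following property. For every finite-valued, possibly randomized function $Y$ of all the coordinates,*

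$$\mathrm{KL}(P_Y\|Q_Y)\le3\,\mathbb E_P\big[(\mathbb E_P[f\mid Y])^2\big]+5T^{-2}.$$

*Proof.* Put $y=|A|\gamma^2$, which we may assume is positive, and $\zeta=T^{-2}$. The log-likelihood ratio $W=\log(dQ/dP)$ is a sum of $|A|$ independent terms in $[-4\gamma,4\gamma]$. By (7), $\mathbb E_PW\ge-6y\ge-1/2$ and $\mathbb E_QW\le1/2$. For $z\ge0$, Hoeffding's inequality gives

$$P(W\le-1-z)\le e^{-(1/2+z)^2/(32y)}\le\zeta e^{-z},\qquad Q(W\ge1)\le\zeta.$$

All remaining expectations are under $P$. Let $\overline W$ be $W$ clipped to $[-1,1]$, let $\Lambda=e^{\overline W}$, and let $f=\Lambda-\mathbb E\Lambda$. The tail bounds give $|\mathbb E\Lambda-1|\le\zeta$ and $\mathbb E(-1-W)_+\le\zeta$. Changing one coordinate changes $\Lambda$ by at most $8e\gamma$. The bounded-differences inequality thus gives $f$ the variance proxy $16e^2y\le120y$.

Let $Z=\mathbb E[\Lambda\mid Y]\ge1/e$. Apply Jensen's inequality under the conditional law reweighted by $\Lambda/Z$:

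$$\log\mathbb E[e^W\mid Y]\ge\log Z+\mathbb E\Big[\frac\Lambda Z(W-\overline W)\,\Big|\,Y\Big]\ge\log Z-\mathbb E[(-1-W)_+\mid Y].$$

The second inequality holds because $\Lambda=1/e\le Z$ wherever $W<\overline W$. Also, $-\log Z\le1/Z-1\le1-Z+e(1-Z)^2$. Therefore

$$\mathrm{KL}(P_Y\|Q_Y)=-\mathbb E\log\mathbb E[e^W\mid Y]\le2\zeta+e(\operatorname{Var}Z+\zeta^2).$$

Finally, $\operatorname{Var}Z=\mathbb E[(\mathbb E[f\mid Y])^2]$. □

**Lemma 6.** *(a) Let $f_1,\dots,f_K$ be independent and centered, each with variance proxy $\nu>0$. If $Y$ takes at most $2^\ell$ values, then $\sum_a\mathbb E[(\mathbb E[f_a\mid Y])^2]\le2\nu\ell$.*

*(b) Let $Y$ be the sum of $n$ independent fair bits, and let $f$ be a centered function of $j\ge1$ of them. Then $\mathbb E[(\mathbb E[f\mid Y])^2]\le(2j/n)\operatorname{Var}f$.*

*Proof.* (a) Fix an outcome $y$ of positive probability, and let $\mu=\mathbb E[(f_a)_a\mid Y=y]$. By Jensen's inequality and independence,

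$$e^{\|\mu\|^2/\nu}\le\mathbb E\big[e^{\sum_a\mu_af_a/\nu}\mid Y=y\big]\le\frac{e^{\|\mu\|^2/(2\nu)}}{\Pr(Y=y)}.$$

Thus $\|\mu\|^2\le2\nu\log(1/\Pr(Y=y))$. Average over $y$, and bound the entropy of $Y$ by $\ell$.

(b) Evaluate $f$ on $k=\lfloor n/j\rfloor\ge n/(2j)$ disjoint sets of bits. These copies are independent, and by symmetry they have the same conditional mean given $Y$. Their average has that conditional mean and has variance $\operatorname{Var}f/k$. Apply Jensen's inequality. □

### D.3 REDUCTION TO A SINGLE BLOCK

Fix $\theta$ and a full block. Condition on the seed, the earlier reports, and all values up to the end of the block. This determines the block's bids and its reporting function, and leaves its allocations independent.

Let $\kappa_a$ be the relative entropy between the conditional laws of the report under $\theta$ and $\theta^a$. By the chain rule, $\mathrm{KL}(P_\theta\|P_{\theta^a})$ is the $P_\theta$-expectation of the sum of $\kappa_a$ over the at most $T/B$ full blocks. If $\theta_a=1$, then $\kappa_a=0$. Let $n_a$ be the number of bids in $I_a$ in the block. Data processing and (7) give

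$$\kappa_a\le6\varepsilon^2n_a.\tag{8}$$

Divide $[1/4,1/2]$ into $B$ equal pieces. Call the block *spread* if no piece contains more than $6\log T$ of its values. Each count is binomial with mean one, so it exceeds this bound with probability at most $2^{-6\log T}\le T^{-4}$. By (8), blocks that are not spread contribute $O(T^{-2})$ to $\mathcal I$. In a spread block,

$$\text{an interval of length }x\text{ contains at most }24(Bx+1)\log T\text{ values.}\tag{9}$$

Whenever we prescribe $\varepsilon$ below, we round it down to the form $1/(4K)$, which loses at most a factor of two. The hypotheses of Lemma 4 on $\varepsilon$ will hold for $T\ge T_0$.

### D.4 PROOF OF THEOREM 3

It suffices to treat the three terms of $\Phi$ separately.

*Step 1: the term $B$.* Let every value be $1/2$. Take $G_1(b)=b$, and let $G_2$ put mass $1/4$ at $0$ and mass $3/4$ at $3/4$. Both instances have $\sigma\ge1/16$ and $\mathrm{OPT}\ge T/4$. For the latter, bid $1/2$ under $G_1$. Under $G_2$, bid $0$ with probability $2/3$ and $3/4$ otherwise.

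The gaps $\psi_i(b)=1/4-(1-b)G_i(b)$ are nonnegative. We have $\psi_1(b)=(b-1/2)^2$, and $\psi_2(b)=b/4$ for $b<3/4$. Hence $\psi_1+\psi_2\ge1/16$ everywhere. The bids in the first block have the same law in both instances. By (5), one instance has $\mathrm{Regret}+\Delta\ge B/32$.

*Step 2: the term $T^{2/3}$.* By (8), $\mathcal I\le24\varepsilon^3T$. Apply Lemma 4 with $\varepsilon$ a small constant multiple of $T^{-1/3}$.

*Step 3: parameters for the last term.* Set

$$\varepsilon_*=\min\Big\{\Big(\frac B{\ell T}\Big)^{1/3},\ \ell^{-1/5}T^{-3/10}\Big\},\qquad w=\ell^{-2/5}T^{-1/10},\qquad \varepsilon=\frac{c_1\varepsilon_*}{\log T},$$

where $c_1$ is a small constant. The last term of $\Phi$ is $\varepsilon_*T$. By Steps 1 and 2, we may assume $\varepsilon_*T\ge\max\{B,T^{2/3}\}$. Then $\ell\le T^{1/6}$ and $\varepsilon\le w$. Substitution gives

$$\varepsilon_*^4T/w^2\le1,\qquad \varepsilon_*^3T\ell w\le1,\qquad \varepsilon_*^3T\ell/B\le1.\tag{10}$$

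By Lemma 4, it remains to show that $\mathcal Q\le\varepsilon T$ implies $\mathcal I\le10^{-5}$.

*Step 4: bounding the information.* Call a round *far* if $|b_t-v_t|>w$, and *near* otherwise. The expected number of far rounds is at most $\mathcal Q/w^2\le\varepsilon T/w^2$.

Fix a spread block. By (9), each $I_a$ receives at most $n=72(Bw+1)\log T$ near bids. Since $B\le\varepsilon_*T$, (10) gives $Bw\varepsilon_*^2\le1$. For small $c_1$, it follows that

$$n\varepsilon^2\le\frac{144c_1^2}{\log T}\le\frac1{256\log T}.$$

Append the far allocations to the report, which can only increase each $\kappa_a$. By (7), each far allocation contributes at most $6\varepsilon^2$ to the sum over $a$.

Now condition on the far allocations. For each $a$ with $\theta_a=0$, apply Lemma 5 with $\gamma=\varepsilon$ and with $A$ the set of near rounds whose bid is in $I_a$. These sets are disjoint, and the base law is the same for all $a$. The resulting functions $f_a$ are therefore independent, each with variance proxy $120n\varepsilon^2$. Lemma 6(a) gives

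$$\sum_a\kappa_a\le6\varepsilon^2\cdot\#\{\text{far rounds in the block}\}+720\,\ell n\varepsilon^2+5KT^{-2}.$$

Sum over blocks, take expectations, and use $1/K=4\varepsilon$. By (10),

$$\mathcal I=O\Big(\frac{\varepsilon^4T}{w^2}+\varepsilon^3T\ell\Big(w+\frac1B\Big)\log T+\frac1T\Big)=O\Big(c_1^3+\frac1T\Big).$$

This is at most $10^{-5}$ for small $c_1$ and large $T_0$. Lemma 4 gives $\mathrm{Regret}+\Delta=\Omega(\varepsilon_*T/\log T)$ on some instance. □

### D.5 PROOF OF THEOREM 4

Take $\varepsilon=c_1T^{-2/7}/\log T$ with $c_1$ small. As before, assume $\mathcal Q\le\varepsilon T$. Fix $\theta$ and a spread block, and write $\delta_t=|b_t-v_t|$. Call a round *central* if $b_t\in[1/8,5/8]$. Every other round has $\delta_t\ge1/8$, and its winning probability is the same in all the instances.

*Step 1: few central rounds.* If fewer than $B/2$ rounds are central, then $\sum_t\delta_t^2\ge B/128$ over the block. By (8), $\sum_a\kappa_a\le768\varepsilon^2\sum_t\delta_t^2$.

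*Step 2: many central rounds.* Otherwise, declare each central round *hidden* independently with probability $1/4$. Under $\theta'\in\{\theta,\theta^a\}$, let a hidden round win with probability

$$\tfrac12+4\big(G_{\theta'}(b_t)-G_\theta(b_t)\big).$$

Let any other central round win with probability $\frac43(G_\theta(b_t)-\frac18)$. The overall winning probability is $G_{\theta'}(b_t)$, as required.

The hidden set and the outcomes outside it have the same law under $\theta$ and $\theta^a$. Append them to the report and condition on them. The report is then equivalent to the number of wins among the $n'$ hidden rounds, whose outcomes are independent fair bits under $\theta$.

Lemma 5 applies with $\gamma=4\varepsilon$, because $B\le T^{4/7}$ gives $16B\varepsilon^2\le1/(256\log T)$. Together with Lemma 6(b), it bounds the conditional relative entropy by $O(\varepsilon^2n_a^2/(n'+1))+5T^{-2}$. This bound also holds when no hidden bid lies in $I_a$, since the relative entropy is then zero.

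The variable $n'$ is binomial with at least $B/2$ trials and success probability $1/4$, so $\mathbb E[1/(n'+1)]\le8/B$. Hence

$$\kappa_a=O\big(\varepsilon^2n_a^2/B+T^{-2}\big).$$

*Step 3: the cost of concentrating bids.* Rank the rounds with $b_t\in I_a$ by increasing $\delta_t$. The rounds ranked no higher than round $t$ have values in an interval of length $2\delta_t+\varepsilon$. By (9), the rank of $t$ is at most $24(B(2\delta_t+\varepsilon)+1)\log T$. Since $n_a^2$ is at most twice the sum of the ranks,

$$\frac1B\sum_an_a^2=O\Big(\Big(\sum_t\delta_t+B\varepsilon+1\Big)\log T\Big).$$

*Step 4: combining.* Over the whole horizon, $\mathbb E\sum_t\delta_t\le\sqrt{T\mathcal Q}\le T\sqrt\varepsilon$. Sum the bounds of Steps 1–3 over blocks and divide by $K$. Using $B\ge T^{1/7}$,

$$\mathcal I=O\Big(\varepsilon^4T+\varepsilon^3T\Big(\sqrt\varepsilon+\frac1B\Big)\log T+\frac1T\Big)=O\Big(c_1^3+\frac1T\Big).$$

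For small $c_1$ and large $T_0$, Lemma 4 gives an instance with $\mathrm{Regret}+\Delta\ge\varepsilon T/200=\Omega(T^{5/7}/\log T)$. □
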